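# Sharp Efficiency Bounds for Depth-Based Trimmed Means and Trimmed Scatter Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

On the line, trimming a proportion $q$ of a sample from a symmetric unimodal distribution leaves an asymptotic efficiency of at least $1/(1+2q)$ relative to the sample mean. We find the corresponding guarantees for unweighted depth-based trimmed means in dimension $d\ge2$. We take $q\le 1/2$ and consider unimodal elliptical distributions with finite variance and a bounded density that is continuous near the trimming contour.

For the halfspace depth, the infimum of the efficiency is exactly $dq^2/(d+2)$ when $d=2,3$. As $q\to0$, it is asymptotic to $9q^2/16$ when $d=4$, and to an explicit multiple of $q^{2(d-1)/3}$ when $d\ge5$. Thus the guarantee vanishes as the trimming becomes light. For the projection depth we find the infimum exactly in every dimension, and it lies between $1/7$ and $1/4$. For the shape of the trimmed scatter matrix, under finite fourth moments, the infimum is zero for both depths.

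Finally, a convex form of Steinitz's lemma yields an affine invariant sample depth whose trimmed means have efficiency one on the whole class and keep the breakdown guarantee of the projection depth. No affine invariant depth can guarantee a higher efficiency.

## Keywords

Multivariate Trimmed Mean, Halfspace Depth, Projection Depth, Worst-Case Efficiency, Steinitz Lemma

## 1. Introduction and Preliminaries

A classical argument for a robust procedure is that it can gain much and lose only little. Hodges and Lehmann [1] proved that the efficiency of the Wilcoxon test relative to the $t$ test is never below $0.864$. Bickel [2] proved the analogous result for the mean trimmed by a proportion $q/2$ at each end. Over symmetric unimodal distributions, its least asymptotic relative efficiency (ARE) with respect to the sample mean is

$$\frac1{1+2q}.\tag{1}$$

Such guarantees are the reason Bickel and Lehmann [3] singled out trimmed means among location measures. They also showed that the trimmed standard deviation has no positive guarantee [4]. Hallin and Paindaveine [5] extended the Hodges–Lehmann bound to signed rank tests for elliptical distributions.

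In $\mathbb R^d$, observations can be trimmed according to a depth function. Halfspace depth trimming was studied by Donoho and Gasko [6], Nolan [7], and Massé [8]. Zuo [9] treated the projection depth and asked whether depth-based trimmed means inherit the advantages of the univariate ones. A limit theorem for general depths is given in [10].

Recently, Wang [11] studied trimmed means and trimmed scatter matrices with a prescribed trimming proportion, motivated by the conjecture that they are both robust and highly efficient. That paper computes their efficiencies for the halfspace depth at the normal and $t_5$ distributions, and their breakdown points for the projection depth. To our knowledge, the existing efficiency results for these estimators concern particular distributions, and no counterpart of (1) is known.

We supply such counterparts. **Table 1** shows how much they differ from the values at the standard models. With 10% trimming, the guarantee for the halfspace depth falls from $5/6$ on the line to $1/200$ in the plane.

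**Table 1.** ARE of the 10% trimmed mean. The first two rows are from [11]. The others follow from Theorems 2 and 3.

| $d$ | 2 | 3 | 4 | 6 | 8 |
|---|---|---|---|---|---|
| Halfspace, normal | 0.963 | 0.932 | 0.903 | 0.847 | 0.786 |
| Halfspace, $t_5$ | 1.157 | 1.113 | 1.076 | 1.014 | 0.961 |
| Halfspace, infimum at least | 0.005 | 0.006 | 0.0055 | $3.6\times10^{-5}$ | $1.9\times10^{-7}$ |
| Halfspace, infimum at most | 0.005 | 0.006 | 0.0067 | $7.3\times10^{-5}$ | $2.3\times10^{-7}$ |
| Projection, infimum | 0.181 | 0.195 | 0.204 | 0.215 | 0.221 |

Section 2 gives the definitions and the asymptotic distributions that we need. Section 3 contains the efficiency bounds. Section 4 shows that the loss for location is caused by the choice of depth and can be removed entirely. All proofs are in the **Appendix**.

Throughout, $d\ge2$, $p\in(0,1)$, $q=1-p$, $\kappa=d/(d+2)$, and $x_+=\max(x,0)$. The sample mean and covariance matrix are $\bar X_n$ and $\mathbf S_n$. The uniform probability measure on the unit sphere is $\sigma$. Every ARE refers to $n\to\infty$ with the distribution, $d$, and $p$ fixed.

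## 2. Definitions and Asymptotic Distributions

Order a sample $X^n=\{X_1,\dots,X_n\}$ by decreasing sample depth as $X_{(1)},\dots,X_{(n)}$, breaking ties by index. As in the efficiency study of [11], we use constant weights. Thus $\mu_n(p)$ and $\Sigma_n(p)$ are the mean and covariance matrix of $X_{(1)},\dots,X_{(\lceil np\rceil)}$.

The halfspace depth $HD_n(x)$ is the least empirical probability of a closed halfspace containing $x$. The projection depth is $PD_n=1/(1+O_n)$, where

$$O_n(x)=\sup_{\|u\|=1}\frac{|u'x-\operatorname{Med}(u'X^n)|}{\operatorname{MAD}_d(u'X^n)},$$

with $0/0=0$ and $c/0=\infty$ for $c>0$. Here $\operatorname{MAD}_d$ is the average of the absolute deviations from the median that have ranks $\lceil (n+d)/2\rceil$ and $\lfloor (n+d)/2\rfloor+1$; see [11] [12].

Let $\mathcal U_d$ be the class of distributions with finite second moments and density

$$|\Lambda|^{-1/2}h\big((x-\theta)'\Lambda^{-1}(x-\theta)\big),$$

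where $h$ is bounded and nonincreasing. Write $Z=\Lambda^{-1/2}(X-\theta)=RU$ with $R=\|Z\|$. Let $\mathcal U_d(p)$ be the subclass in which the density $f_R$ of $R$ is continuous near the $p$th quantile of $R$. By affine equivariance we may assume that $X=Z$ and that this quantile is $1$. We call this the *standard position*.

A nonincreasing radial density is a mixture of uniform densities on balls (Khinchine's representation; see [13]). Hence $Z$ has the law of $LW$, where $W$ is uniform on the unit ball and $L>0$ is independent of $W$. In standard position, put

$$T=(1-L^{-2})_+,\qquad A=E[L^{-d};L>1],\qquad B=E[L^{-1}T^{(d-1)/2}].$$

**Theorem 1.** *Let $F\in\mathcal U_d(p)$ be in standard position, and let the depth be the halfspace or the projection depth.*

1) *We have $\sqrt n\,\mu_n(p)=n^{-1/2}\sum_i g(R_i)U_i+o_p(1)$, where*

$$p\,g(\rho)=\rho\,1\{\rho\le1\}+\begin{cases}(A/B)(1-\rho^{-2})_+^{(d-1)/2}&\text{for the halfspace depth},\\ A/E(L^{-1})&\text{for the projection depth}.\end{cases}$$

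*Consequently $ARE_F(\mu_n(p),\bar X_n)=ER^2/Eg^2(R)$.*

2) *For a bounded function $\chi\ge0$ depending on $F$ and on the depth,*

$$\sqrt n\Big(\frac{\Sigma_n(p)}{\operatorname{tr}\Sigma_n(p)}-\frac{\mathbf I}d\Big)=\frac1{\sqrt n}\sum_i\frac{R_i^2\,1\{R_i\le1\}+\chi(R_i)}{E[R^2;R\le1]}\Big(U_iU_i'-\frac{\mathbf I}d\Big)+o_p(1).$$

**Remark.** These expansions are essentially those of [9] and [11], written in terms of $L$. We include a direct proof, which does not need the Donsker condition on the sample inner regions imposed in [11].

## 3. Worst-Case Asymptotic Relative Efficiencies

Let $e_H(d,q)$ and $e_P(d,q)$ be the infima of $ARE_F(\mu_n(p),\bar X_n)$ over $\mathcal U_d(p)$ for the halfspace and the projection depth, respectively.

### 3.1. Trimmed Means Based on the Halfspace Depth

**Theorem 2.** *Let $0<q\le1/2$. Then $e_H(d,q)\le\kappa q^2$ for every $d\ge2$, and the following hold.*

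1) *If $d=2$ or $d=3$, then*

$$e_H(d,q)=\frac{d}{d+2}\,q^2 .$$

2) *If $d=4$, then $1/e_H(4,q)\le p^{-2}+16/(9q^2)$, and*

$$e_H(4,q)\sim\frac9{16}\,q^2\qquad\text{as } q\to0 .$$

3) *If $d\ge5$, put $t=1-p^{2/d}$ and $\tau=t^{(d-1)/3}$. Then*

$$\frac{2(1-2d\tau)}{9\kappa\tau^2\,(p^{-2/d}+1/2)}\le\frac1{e_H(d,q)}\le\frac1{p^2}+\frac{4\,(1+t^{2(d-4)/9})^3}{27\kappa\tau^2}.$$

*In particular, along any sequence with $d\ge5$, $q\le1/2$, and $q/d\to0$,*

$$e_H(d,q)\sim\frac{27}4\cdot\frac d{d+2}\,\big(1-p^{2/d}\big)^{2(d-1)/3}.$$

As $q\to0$, Bickel's bound (1) tends to one, whereas $e_H(d,q)$ tends to zero with exact order $q^{\max\{2,\,2(d-1)/3\}}$. For fixed $q$ and $d\to\infty$, part 3) gives $e_H(d,q)=d^{-(2/3+o(1))d}$.

The cause is a mismatch of two densities. A displacement of the trimming contour moves a mass proportional to $f_R(1)$. The contour itself is located by quantiles of projections, whose precision depends on the marginal density at $1$. On the line these densities cancel. For $d\ge2$, the marginal density is an integral over a tangent hyperplane, and only the trimmed part of the distribution contributes to it.

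**Remark.** The unfavorable distributions in the proof are mixtures of the uniform laws on two concentric balls. The larger ball has mass about $q$ for $d=2,3$, mass $q/2$ for $d=4$, and mass $\tau/2$ for $d\ge5$. Their discontinuities play no role. Multiplying $L$ by an independent lognormal factor close to $1$ and rescaling changes the ARE arbitrarily little, and makes the density smooth and everywhere positive.

### 3.2. Trimmed Means Based on the Projection Depth

**Theorem 3.** *For every $d\ge2$ and $p\in(0,1)$,*

$$e_P(d,q)=\Big[p^{2/d-1}+\frac{2(d+2)}{d+1}\,p^{1/d}+\frac{d+2}d\Big]^{-1}.$$

*The infimum is attained exactly at the uniform distributions on ellipsoids. If $q\le1/2$, then $1/7<e_P(d,q)<1/4$.*

The projection depth therefore has a guarantee that is uniform in the dimension. However, this guarantee does not tend to one as $q\to0$.

### 3.3. Trimmed Scatter Matrices

Suppose that $ER^4<\infty$. The shape $\mathbf S_n/\operatorname{tr}\mathbf S_n$ has an expansion like that in Theorem 1 2), with scalar factor $R_i^2/ER^2$. The two asymptotic covariance matrices are therefore proportional, and their ratio defines $ARE_F(\Sigma_n(p),\mathbf S_n)$. For the halfspace depth, this is the quantity obtained in [11] from the sphericity statistic. The next result parallels the univariate finding of [4].

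**Theorem 4.** *For both depths, every $d\ge2$, and every $p\in(0,1)$, the infimum of $ARE_F(\Sigma_n(p),\mathbf S_n)$ over the compactly supported members of $\mathcal U_d(p)$ is zero.*

## 4. Full Efficiency with a High Breakdown Point

We now ask how large the guarantee for the trimmed mean can be when the depth may be chosen freely. The main tool is deterministic.

**Theorem 5.** *Let $y_1,\dots,y_n\in\mathbb R^d$ be distinct points with sum zero and convex hull $K$. They can be ordered so that, for every $k$,*

$$y_{(k)}\notin\operatorname{conv}\{y_{(1)},\dots,y_{(k-1)}\}\qquad\text{and}\qquad y_{(1)}+\dots+y_{(k)}\in dK .$$

The second property alone is Steinitz's lemma in the form of Grinberg and Sevast'yanov [14]. The first says that the reversed order is a peeling sequence in the sense of [15]. Our proof follows the induction of [14]. The new step is to minimize a quadratic cost at each stage, which gives both properties without increasing the constant.

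Call a data set *tame* if the following conditions hold:

- $\mathbf S_n$ is nonsingular, and the vectors $y_i=\mathbf S_n^{-1/2}(X_i-\bar X_n)$ have distinct norms;
- $O_n(\bar X_n)\le1$ and $\max_iO_n(X_i)\le\sqrt n$.

For tame data, label the $y_i$ by increasing norm and apply the proof of Theorem 5, resolving every choice lexicographically. With the resulting order, define the *balanced depth*

$$BD_n(x)=\frac1n\,\#\big\{k:\ x\in\operatorname{conv}\{X_{(1)},\dots,X_{(k)}\}\big\}.$$

For other data, put $BD_n=PD_n$. Switching between an efficient and a robust procedure in this way is the cross-checking idea of He and Wang [16].

**Theorem 6.** *The sample depth $BD_n$ is affine invariant, does not depend on the labeling of the data, and has compact convex inner regions at positive levels. Its trimmed means have the following properties.*

1) *For every $F\in\mathcal U_d$ and $p_0\in(0,1)$,*

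$$\sup_{p\ge p_0}\sqrt n\,\|\mu_n(p)-\bar X_n\|\to0\quad\text{in probability}.$$

*Hence the ARE equals $1$ for every $F\in\mathcal U_d$ and every $p$. No affine invariant depth gives an ARE above $1$ at the normal distribution, so this guarantee is the best possible.*

2) *If $n>d$ and $X^n$ is in general position, then for every $p$ the replacement breakdown point satisfies*

$$\operatorname{RBP}(\mu_n(p),X^n)\ge\frac1n\min\Big\{n-\lceil np\rceil+1,\ \Big\lfloor\frac{n-d+1}2\Big\rfloor\Big\}.$$

The right side in 2) is the breakdown point given for the projection depth in Theorem 4 of [11].

**Remark.** The balanced depth is meant as an extremal example. We do not prove that its contours converge, and we make no claim about its trimmed scatter matrix. Nonconstant weights, and the exact value of $e_H(d,q)$ for fixed $q$ and $d\ge4$, are also left open.

## Appendix: Proofs of Main Results

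Theorem 1 rests on the following lemma. Call a sequence of random functions $Y_n$ on the unit sphere *regular* if $\sup|Y_n|=O_p(1)$ and $Y_n$ is asymptotically uniformly equicontinuous in probability.

**Lemma 1.** *Let $F\in\mathcal U_d(p)$ be in standard position, and let $Y_n$ be regular. Suppose that for each real $a$, with probability tending to one, the sample depth has an upper level set*

$$I_n(a)=\{z:\ u'z\le\xi_{n,a}(u)\text{ for all }\|u\|=1\},$$

*where*

$$\sup_u\big|\sqrt n(\xi_{n,a}(u)-1)-Y_n(u)-a\big|=o_p(1).\tag{2}$$

*Then the retained observations differ from $\{Z_i:R_i\le1\}$ by $O_p(\sqrt n)$ points, all of norm at most $2$ with probability tending to one. Moreover, for continuous $\varphi:\mathbb R^d\to\mathbb R$ with $\int\varphi\,d\sigma=0$,*

$$\frac1{\sqrt n}\sum_{i\le\lceil np\rceil}\varphi(Z_{(i)})=\frac1{\sqrt n}\sum_{i\le n}\varphi(Z_i)1\{R_i\le1\}+f_R(1)\int\varphi Y_n\,d\sigma+o_p(1).$$

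**Proof.** We first show that, for fixed $a$ and any continuous $\varphi$,

$$\frac1{\sqrt n}\sum_i\varphi(Z_i)\big[1\{Z_i\in I_n(a)\}-1\{R_i\le1\}\big]=f_R(1)\int\varphi\,(Y_n+a)\,d\sigma+o_p(1).\tag{3}$$

By discarding an event of arbitrarily small probability, we may assume that $\sup|Y_n|$ is at most a constant. Given $\varepsilon\in(0,1)$, choose $\delta\in(0,1)$ so small that, outside another such event and for large $n$, the following hold. The function $Y_n$, and the function $\varphi$ on the ball of radius $2$, vary by at most $\varepsilon$ over distances $2\delta$. The left side of (2) is at most $\varepsilon$.

Partition the sphere into finitely many Borel cells $E_j$ of diameter at most $\delta$. Pick $u_j\in E_j$ and put $y_j=Y_n(u_j)+a$. Let $z=\rho u$ with $u\in E_j$.

If $\rho>1+(y_j+2\varepsilon)/\sqrt n$, the constraint in direction $u$ gives $z\notin I_n(a)$. If $\rho\le1+(y_j-2\varepsilon)/\sqrt n$, then $z\in I_n(a)$ for large $n$. Indeed, $v'z\le\rho\le\xi_{n,a}(v)$ when $\|v-u\|\le\delta$, and $v'z\le\rho(1-\delta^2/2)\le\xi_{n,a}(v)$ for the other unit vectors $v$.

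Now put

$$G_{nj}(y)=\frac1{\sqrt n}\sum_i1\{U_i\in E_j\}\big[1\{R_i\le1+y/\sqrt n\}-1\{R_i\le1\}\big].$$

Its mean tends to $f_R(1)\sigma(E_j)y$, and its variance is $O(n^{-1/2})$. Since $G_{nj}$ is monotone, it converges to this linear function uniformly on bounded intervals, in probability.

The left side of (3) differs from $\sum_j\varphi(u_j)G_{nj}(y_j)$ by at most

$$\sup_{\|z\|\le2}|\varphi(z)|\sum_j\big[G_{nj}(y_j+2\varepsilon)-G_{nj}(y_j-2\varepsilon)\big]+\varepsilon\sum_j|G_{nj}(y_j)|.$$

This is at most $c\varepsilon+o_p(1)$, with $c$ independent of $\varepsilon$. A bound of the same form holds for the difference between $\sum_j\varphi(u_j)G_{nj}(y_j)$ and the integral term in (3). This proves (3).

Taking $\varphi=1$ shows that $I_n(a)$ contains

$$\lceil np\rceil+\sqrt n\,\{f_R(1)(a-a_n)+o_p(1)\}$$

observations, where $a_n=O_p(1)$ does not depend on $a$. Here $f_R(1)>0$, because $h$ is nonincreasing and $q>0$.

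Take a sufficiently long finite grid of mesh $\varepsilon$. With probability arbitrarily close to one, it has adjacent points $a$ and $a+\varepsilon$ such that $I_n(a)$ contains at most, and $I_n(a+\varepsilon)$ at least, $\lceil np\rceil$ observations. Both are upper level sets, so the retained observations include those in the first and lie in the second. The two counts differ by $\sqrt n\{f_R(1)\varepsilon+o_p(1)\}$.

Together with the radial bounds above, this gives the first assertion. Also, (3) holds simultaneously on the grid, and its leading term is free of $a$ when $\int\varphi\,d\sigma=0$. Letting $\varepsilon\to0$ gives the second assertion. □

**Proof of Theorem 1.** Define $\beta$ so that a coordinate of $U$ has density $(d-1)\beta(1-x^2)^{(d-3)/2}$ on $(-1,1)$. A coordinate of $W$ then has density $d\beta(1-x^2)^{(d-1)/2}$. Let $F_1$ and $f_1$ be the marginal distribution function and density of $Z$. Then

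$$f_1(x)=d\beta\,E\big[L^{-1}(1-x^2/L^2)_+^{(d-1)/2}\big].$$

Boundedness of $h$ means that $EL^{-d}<\infty$, so $f_1$ is continuous. It is positive at $0$, at $1$, and at $m_0=F_1^{-1}(3/4)$. Moreover,

$$f_R(1)=dA,\qquad f_1(1)=d\beta B,\qquad f_1(0)=d\beta E(L^{-1}).\tag{4}$$

Let $\nu_n=\sqrt n(F_n-F)$. Halfspaces form a Donsker class [17]. Hence $u\mapsto\nu_n\{u'z>x\}$ is regular for each $x$, and uniformly in $u$ and bounded $y$,

$$\sqrt n\,\big[F_n\{u'z>x+y/\sqrt n\}-(1-F_1(x))\big]=\nu_n\{u'z>x\}-f_1(x)y+o_p(1).\tag{5}$$

The left side is monotone in $y$, so (5) can be inverted to expand projected order statistics uniformly in $u$.

For the halfspace depth, $HD_n(z)\ge j/n$ if and only if, for every $u$, $u'z$ is at most the $j$th largest of the $u'Z_i$. Take $j=\lceil n(1-F_1(1))-\sqrt n f_1(1)a\rceil$. Then (5) with $x=1$ gives (2) with

$$Y_n(u)=\nu_n\{u'z>1\}/f_1(1).$$

For the projection depth, write $\operatorname{Med}(u)$ and $\operatorname{MAD}_d(u)$ for the statistics of the projected sample. By (5) with $x=0$,

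$$\sqrt n\operatorname{Med}(u)=\nu_n\{u'z>0\}/f_1(0)+o_p(1).$$

Next apply (5) with $x=m_0$, in the directions $u$ and $-u$, to the event $|u'z-\operatorname{Med}(u)|>m_0+y/\sqrt n$. The two median terms cancel, and we get

$$\sqrt n\,(\operatorname{MAD}_d(u)-m_0)=\nu_n\{|u'z|>m_0\}/(2f_1(m_0))+o_p(1).$$

Both expansions are uniform in $u$. The set $\{O_n\le c\}$ is given by the constraints $u'z\le\operatorname{Med}(u)+c\operatorname{MAD}_d(u)$. With $c=(1+a/\sqrt n)/m_0$, condition (2) holds with

$$Y_n(u)=\frac{\nu_n\{u'z>0\}}{f_1(0)}+\frac{\nu_n\{|u'z|>m_0\}}{2m_0f_1(m_0)}.$$

For $x\ge0$ and $z=\rho v$ with $\|v\|=1$, rotational symmetry and one integration give

$$\int u\,1\{u'z>x\}\,d\sigma=\beta\Big(1-\frac{x^2}{\rho^2}\Big)_+^{(d-1)/2}v,$$

$$\int\Big(uu'-\frac{\mathbf I}d\Big)1\{u'z>x\}\,d\sigma=\frac{\beta x}\rho\Big(1-\frac{x^2}{\rho^2}\Big)_+^{(d-1)/2}\Big(vv'-\frac{\mathbf I}d\Big).$$

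The second uses that $s(1-s^2)^{(d-1)/2}$ has derivative $(1-ds^2)(1-s^2)^{(d-3)/2}$.

Apply Lemma 1 to the coordinates of $z$. Fubini's theorem, the first integral, and (4) give 1).

For 2), apply Lemma 1 to the entries of $zz'-\|z\|^2\mathbf I/d$. The scalar coefficient in the second integral is bounded and nonnegative, which yields $\chi$. Finally, $\mu_n(p)\mu_n(p)'=O_p(1/n)$, and the first assertion of Lemma 1 gives $\operatorname{tr}\Sigma_n(p)\to E[R^2;R\le1]/p$ in probability. □

**Proof of Theorem 2.** In standard position, put

$$V=(1-L^{-d})_+=1-(1-T)^{d/2},\qquad M=EL^2,\qquad N=E\min(L^2,L^{-d}),$$

$$\gamma(L)=E\big[(1-R^{-2})_+^{d-1}\mid L\big],\qquad C=E\gamma(L).$$

Since $P(R>1\mid L)=V$ and $R\le L$,

$$EV=q,\qquad A\le N\le\min(p,M),\qquad\gamma(L)\le T^{d-1}.$$

Also $ER^2=\kappa M$ and $E[R^2;R\le1]=\kappa N$. Theorem 1 gives

$$\frac1{ARE}=\frac N{p^2M}+\frac{A^2}{p^2}\cdot\frac C{\kappa B^2M}.\tag{6}$$

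Our examples have $P(L=\ell_2)=\eta=1-P(L=\ell_1)$, where $1<\ell_1<\ell_2$ and

$$(1-\eta)(1-\ell_1^{-d})+\eta(1-\ell_2^{-d})=q.\tag{7}$$

They belong to $\mathcal U_d(p)$, are in standard position, and have $A=p$. For each of them, (6) implies

$$1/e_H(d,q)\ge C/(\kappa B^2M).\tag{8}$$

Let $\ell_1\downarrow1$ and then $\ell_2\to\infty$, with $\eta$ determined by (7). Each of $\eta$, $C$, $\ell_2B$, and $M/\ell_2^2$ tends to $q$. By (8), $e_H(d,q)\le\kappa q^2$.

1) We claim that $\gamma+2V\le3T$. For $d=2$ this holds because $V=T$ and $\gamma\le T$. For $d=3$, both sides vanish if $L\le1$. If $y=1/L<1$, then

$$\gamma=3y^3\int_1^L(\rho-\rho^{-1})^2\,d\rho=1-6y^2+8y^3-3y^4,$$

so $3T-2V-\gamma=3y^2(1-y)^2\ge0$. Taking expectations and using the arithmetic–geometric mean inequality,

$$C\le3ET-2q\le(ET)^3/q^2 .$$

Write $T=(L^{-1}T^{(d-1)/2})^{2/3}(L^2T^{4-d})^{1/3}$. For $d\le3$ we have $L^2T^{4-d}\le L^2T=L^2-\min(L^2,1)$. Also $E\min(L^2,1)=N+q$. Hölder's inequality therefore gives

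$$(ET)^3\le B^2(M-N-q).$$

Substituting in (6) and using $A\le p$,

$$\frac1{ARE}\le\frac1{\kappa q^2}+\frac1{\kappa q^2M}\Big(\frac{\kappa q^2N}{p^2}-N-q\Big).$$

Since $\kappa q^2\le p$ and $N\le p$, we have $\kappa q^2N/p^2\le N/p=N+qN/p\le N+q$. Hence $ARE\ge\kappa q^2$, which proves 1).

For the remaining parts, put $J=ET^{(d-1)/3}$. Hölder's inequality gives $J^3\le B^2M$, so (6) yields

$$\frac1{ARE}\le\frac1{p^2}+\frac C{\kappa J^3}.\tag{9}$$

2) For $d=4$ we have $J=ET$ and $\gamma\le T^2=2T-V$. Thus $C\le2J-q$. The function $(2J-q)/J^3$ has its maximum $32/(27q^2)$ at $J=3q/4$. Since $\kappa=2/3$, (9) gives the stated inequality.

For sharpness, take $\eta=q/2$ and $\ell_2=2/\sqrt q$, and let $q\to0$. By (7), $1-\ell_1^{-4}\sim q/2$, so $1-\ell_1^{-2}\sim q/4$. Hence

$$B\sim(q/4)^{3/2}+q^{3/2}/4=\tfrac38q^{3/2},\qquad M\to3,\qquad C\sim q/2 .$$

The right side of (8) is asymptotic to $16/(9q^2)$.

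3) Let $k=(d-1)/3>1$ and $\psi(v)=[1-(1-v)^{2/d}]^k$. This function is increasing and convex on $[0,1]$. It satisfies $\psi(V)=T^k$ and $\psi(q)=\tau$.

Let $\lambda$ be its tangent line at $q$, and put $\delta=t^{k-1}$. Since $2k/d<1$, for $v\le1$ we have

$$\lambda(v)\le\lambda(1)=t^k+\frac{2k}d\,t^{k-1}(1-t)\le\delta .$$

Write $x=T^k\in[0,1]$. Then $\lambda(V)\le\min(x,\delta)$ and $\gamma\le x^3$, so

$$\lambda(V)+\gamma\le\min(x,\delta)+x^3\le(1+\delta^{2/3})\,x .$$

For the last step, use $x^3\le\delta^{2/3}x$ when $x\le\delta^{1/3}$. Otherwise use $\delta\le\delta^{2/3}x$ and $x^3\le x$.

Since $E\lambda(V)=\lambda(q)=\tau$, we obtain $\tau+C\le(1+\delta^{2/3})J$. Therefore

$$\frac C{J^3}\le(1+\delta^{2/3})^3\frac C{(\tau+C)^3}\le(1+\delta^{2/3})^3\frac4{27\tau^2},$$

the maximum being at $C=\tau/2$. With (9), this is the upper bound on $1/e_H$.

For the lower bound, take $\eta=\tau/2$ and $\ell_2=\tau^{-1/2}$. Since $\tau<t<q\le1/2$, we have $\eta<q<1-\ell_2^{-d}$. Thus (7) has a solution with $1<\ell_1<p^{-1/d}$, and so $1-\ell_1^{-2}<t$. It follows that

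$$B\le\tau^{3/2}+\eta/\ell_2=\tfrac32\tau^{3/2},\qquad M\le p^{-2/d}+\tfrac12 .$$

Bernoulli's inequality and $E\|W\|^{-2}=d/(d-2)\le2$ give $\gamma(\ell_2)\ge1-2d\tau$. Hence $C\ge(\tau/2)(1-2d\tau)$, and (8) gives the lower bound.

Finally, $t\le(2/d)\log(1/p)\le4q/d$. If $q/d\to0$, then $t\to0$, $\delta\le t^{1/3}\to0$, and $d\tau=dt\delta\le2\delta\to0$. Both bounds are then asymptotic to $4/(27\kappa\tau^2)$. □

**Proof of Theorem 3.** Put $b=A/E(L^{-1})$ and $M=EL^2$. By Theorem 1,

$$p^2Eg^2(R)=E[R^2;R\le1]+2b\,E[R;R\le1]+b^2 .$$

Jensen's inequality and $A\le p$ give $b\le p\sqrt M$ and $ER\le d\sqrt M/(d+1)$.

The variable $R^d=L^d\|W\|^d$ has a nonincreasing density, because $\|W\|^d$ is uniform on $(0,1)$. Its quantile function is thus convex and vanishes at $0$. Hence $F_R^{-1}(ps)\le p^{1/d}F_R^{-1}(s)$, and for $j=1,2$,

$$E[R^j;R\le1]=p\int_0^1\big[F_R^{-1}(ps)\big]^j\,ds\le p^{1+j/d}ER^j .$$

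Combining these inequalities,

$$Eg^2(R)\le M\Big[\kappa p^{2/d-1}+\frac{2d}{d+1}\,p^{1/d}+1\Big].$$

Division by $ER^2=\kappa M$ gives the bound. Equality in $b\le p\sqrt M$ forces $L$ to be constant. Conversely, $L=p^{-1/d}$ gives equality at every step.

If $p\ge1/2$, then $p^{1/d}>1-1/d$. So $1/e_P$ exceeds $1+2(1-1/d)+(1+2/d)=4$. It is also at most $2+8/3+2<7$. □

**Proof of Theorem 4.** We keep the notation $M$ and $N$. Note that $ER^4=\frac d{d+4}EL^4$ and $E[R^4;R\le1]\ge\frac d{d+4}A$. Since $\chi\ge0$ in Theorem 1,

$$ARE_F(\Sigma_n(p),\mathbf S_n)\le\frac{ER^4}{(ER^2)^2}\cdot\frac{(E[R^2;R\le1])^2}{E[R^4;R\le1]}\le\frac{N^2EL^4}{AM^2}.$$

Fix $\ell>p^{-1/d}$. Let $L=\ell$ with probability $\eta=q/(1-\ell^{-d})$, and let $L=\varepsilon<1$ otherwise. This distribution is in $\mathcal U_d(p)$ and in standard position. As $\varepsilon\to0$, we have $N\to A=\eta\ell^{-d}$ and $EL^4/M^2\to1/\eta$. The bound tends to $\ell^{-d}$, which can be made arbitrarily small. □

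**Proof of Theorem 5.** Suppose first that $n>d$. For $k=n,n-1,\dots,d$ we construct nested index sets $\mathcal A_k$ of size $k$, together with weights $\lambda\in[0,1]^{\mathcal A_k}$ satisfying

$$\sum_i\lambda_i=k-d,\qquad\sum_i\lambda_iy_i=0.\tag{10}$$

For $k=n$, take $\lambda_i=(n-d)/n$.

Given $\mathcal A_{k+1}$ with $k\ge d$, consider the polytope of all $\lambda\in[0,1]^{\mathcal A_{k+1}}$ satisfying (10). It is nonempty, since it contains a multiple of the previous weights. Choose a vertex $\lambda$ that minimizes $\sum_i\lambda_i\|y_i\|^2$.

There are $d+1$ equality constraints, so at most $d+1$ coordinates of this vertex lie in $(0,1)$. Since $\sum_i(1-\lambda_i)=d+1$, some coordinate is zero.

By linear programming duality, there are $c\in\mathbb R^d$ and $b\in\mathbb R$ such that $\lambda$ minimizes $\sum_i\lambda_i(\|y_i-c\|^2-b)$ over the whole cube. Therefore $\|y_i-c\|^2\ge b$ when $\lambda_i=0$, and $\|y_i-c\|^2\le b$ when $\lambda_i>0$.

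Among the zero coordinates there is thus an index $j$ for which $y_j$ is farthest from $c$ in all of $\mathcal A_{k+1}$. The points are distinct and Euclidean balls are strictly convex, so this $y_j$ is not in the convex hull of the others.

Choose any index $j$ with $\lambda_j=0$ and with $y_j$ outside the convex hull of the others. Put $y_{(k+1)}=y_j$ and $\mathcal A_k=\mathcal A_{k+1}\setminus\{j\}$. The remaining weights satisfy (10), which completes the induction.

For $k\ge d$, (10) gives

$$\sum_{i\in\mathcal A_k}y_i=\sum_{i\in\mathcal A_k}(1-\lambda_i)y_i\in dK,$$

because the coefficients are nonnegative and sum to $d$. When at most $d$ points remain, remove extreme points one at a time. A sum of $k\le d$ points lies in $kK\subset dK$, since $0\in K$. This also covers $n\le d$. □

**Proof of Theorem 6.** Tameness is invariant under affine maps and relabeling. The order constructed for tame data depends only on the Gram matrix of the $y_i$ labeled by increasing norm, which has the same invariances. For tame data, the inner regions are the nested polytopes in the definition of $BD_n$. Otherwise they are the compact convex sets $\{O_n\le c\}$.

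For tame data, Theorem 5 gives $BD_n(X_{(k)})=(n-k+1)/n$. The depth order is therefore the constructed order, and

$$\|\mu_n(p)-\bar X_n\|\le\frac d{\lceil np\rceil}\max_i\|X_i-\bar X_n\|.\tag{11}$$

1) We may assume that $F$ is spherical about $0$. For $n\ge d+2$, $\mathbf S_n$ is almost surely nonsingular. After multiplication by $\det\mathbf S_n$, the equation $\|y_i\|^2=\|y_j\|^2$ is polynomial in the data. It is not an identity, as one sees by placing $X_i$ at the mean of the other points. So the norms are almost surely distinct.

The expansions of the median and $\operatorname{MAD}_d$ in the proof of Theorem 1 hold throughout $\mathcal U_d$. They give $\sup_u|\operatorname{Med}(u)|\to0$ and $\inf_u\operatorname{MAD}_d(u)\to m_0>0$ in probability. Finite second moments give $\bar X_n=o_p(1)$ and $\max_i\|X_i\|=o_p(\sqrt n)$. The sample is therefore tame with probability tending to one, and (11) proves the convergence.

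For any affine invariant depth, $\mu_n(p)-\bar X_n$ is a function of the residuals $X_i-\bar X_n$. At a normal distribution it is thus independent of $\bar X_n$. The asymptotic covariance of $\mu_n(p)$ is then at least that of $\bar X_n$, so the ARE is at most $1$.

2) Replace $m$ observations, where $m\le n-\lceil np\rceil$ and $m<\lfloor(n-d+1)/2\rfloor$. All bounds below depend only on the original data.

As in [12], put $r=\lfloor(n+d)/2\rfloor+1$. Then $m<n/2$, $n-m\ge r$, and $r-m\ge d+1$. The first two inequalities bound $|\operatorname{Med}(u)|$ and $\operatorname{MAD}_d(u)$ from above, uniformly in $u$. By the third, the $r$ smallest absolute deviations include those of $d+1$ original points. General position then bounds $\operatorname{MAD}_d(u)$ away from zero, uniformly in $u$.

Consequently the original points have bounded outlyingness, and each set $\{O_n\le c\}$ is bounded uniformly over all replacements.

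If the contaminated data are tame, all observations lie in $\{O_n\le\sqrt n\}$. If they are not tame, the $\lceil np\rceil$ least outlying observations are retained. These have bounded outlyingness, because at least $\lceil np\rceil$ original points remain. In both cases $\mu_n(p)$ stays bounded. □
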